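\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[A sharp threshold for dominated CFTP]{Dominated Coupling from the Past for Thinned Sine, Bessel and Ginibre Processes: a Sharp Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decreusefond, Flint and Low proposed to simulate a determinantal point process (DPP) by dominated coupling from the past. They stated a coalescence time $O(m\log m)$, where $m$ is the mean size of the dominating Poisson process. We ask how this time depends on the norm of the kernel. For a continuous Hermitian kernel of norm at most $p<1/2$ on a compact space, its mean is at most
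$$\frac{1-p}{1-2p}\,(1+\log^+ m).$$
Our main result goes the other way. Consider a stationary DPP in $\R^d$ whose spectral density $\varphi$ is bounded away from $1$, vanishes outside a compact set $S$, and satisfies $\int\varphi/(1-\varphi)>|S|$. In large dilates of a convex body, the coalescence time is exponential in the volume. The same holds in discs for the Ginibre process thinned with retention probability $p\in(1/2,1)$. Thus, for the thinned sine, Bessel and Ginibre processes, the time passes from logarithmic to exponential exactly at $p=1/2$, and the bound $O(m\log m)$ is false above this value.
\end{abstract}

\maketitle

\section{Introduction}
The standard exact sampler for a DPP is the spectral algorithm of Hough et al.\ \cite{HKPV}. An alternative is coupling from the past (CFTP) \cite{PW}, in the dominated form of Kendall and M{\o}ller \cite{KM}, which uses only the Papangelou intensity. One runs a lower and an upper birth and death process inside a dominating Poisson process until they meet. Decreusefond, Flint and Low \cite{DFL} applied this to DPPs. They placed the coalescence time between $\log m$ and $O(m\log m)$, and observed times far below the upper bound. On the other hand, Lavancier and Rubak \cite{LR} report that the method can be very slow. We know of no result that says when each behavior occurs.

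For Gibbs processes, the breakdown of dominated CFTP is called an artificial phase transition. Huber \cite{Huber} and Huber et al.\ \cite{HMRX} give sufficient conditions for fast termination, by bounding the drift of a set of undecided points. For the planar hard core gas with unit exclusion distance, \cite{HMRX} proves termination up to activity $0.45$ and estimates the transition of the clan of descendants numerically at $0.625$.

In this paper we locate the transition exactly for several stationary DPPs. A drift argument of the same kind shows that the time is logarithmic when the kernel has norm below $1/2$ (Theorem~\ref{thm:fast}). The substance of the paper is the converse. Let the spectral density be bounded away from $1$ and vanish outside a compact set $S\subset\R^d$, and suppose that the bulk intensity of the dominating process exceeds $|S|$. Then the time in a large convex window is exponential in the volume (Theorem~\ref{thm:band}). There is an analogue for the thinned Ginibre process in a disc (Theorem~\ref{thm:gin}). For a flat spectral density, and for the Ginibre kernel, these results meet at norm $1/2$ (Corollary~\ref{cor:threshold}). They concern the two bounding processes, and say nothing against other samplers or about the mixing time of the underlying chain.

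The reason for slowness is that the dominating process is dense enough to determine a band-limited function. It then suppresses births in the lower process, and an empty lower process rejects nothing from the upper one. The critical density $|S|$ is that of Landau \cite{Landau}. Random sets have been studied from this point of view in \cite{SU,BG,CLP,Ghosh}. We need more than uniqueness or interior sampling. The suppression must hold up to the boundary of the window, where coalescence could otherwise start, and it must survive the deletion of any small fraction of the points. Lemma~\ref{lem:key} provides this. It combines a dimension count in the spirit of \cite{Landau} with two classical tools, multipliers of small spectrum and the logarithmic integral \cite{Koosis}.

Section~\ref{sec:pre} collects what we need on the Papangelou intensity, and Section~\ref{sec:sim} recalls the algorithm. Section~\ref{sec:time} contains the general bounds and a criterion for slowness. Section~\ref{sec:app} verifies the criterion for stationary models.

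\section{Preliminaries}\label{sec:pre}
Let $\Lambda$ be a compact metric space with a finite atomless measure $\nu$ of full support. We write $|\cdot|$ for cardinality, Lebesgue measure or Euclidean norm, according to the argument. The following is assumed throughout.

\textbf{Hypothesis (H):} $K_\Lambda$ is a nonzero operator on $L^2(\Lambda,\nu)$ with a continuous Hermitian kernel, and $0\le K_\Lambda\le pI$ for some $p<1$.

Put
\[
J_\Lambda=K_\Lambda(I-K_\Lambda)^{-1},\qquad \lambda=\frac{p}{1-p},\qquad m=\int_\Lambda J_\Lambda(x,x)\,d\nu(x).
\]
Then $\|J_\Lambda\|\le\lambda$. The kernel of $J_\Lambda=K_\Lambda+K_\Lambda(I-K_\Lambda)^{-1}K_\Lambda$ is continuous. The DPP with kernel $K_\Lambda$ has Janossy densities proportional to $\det J_\Lambda(\xi)$, where $J_\Lambda(\xi)=(J_\Lambda(x,y))_{x,y\in\xi}$.

\begin{definition}
Let $M$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_M$. For a set $\xi$, let $V_\xi=\{f\in\mathcal H_M: f|_\xi=0\}$ and
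\[
M^\xi(x)=\sup\{|f(x)|^2: f\in V_\xi,\ \|f\|_M\le1\}.
\]
\end{definition}

We have $M^\xi(x)=\sum_i|e_i(x)|^2$ for any orthonormal basis $(e_i)$ of $V_\xi$. For finite $\xi$ and $x\notin\xi$, it is also the minimum of the quadratic form of $M(\xi\cup x)$ over vectors whose coordinate at $x$ is $1$. Hence $M^\xi(x)$ decreases with $\xi$, increases with $M$ in the positive semidefinite order $\preceq$, and satisfies $\det M(\xi\cup x)=M^\xi(x)\det M(\xi)$. In particular,
\[
c(\xi,x):=J_\Lambda^\xi(x)
\]
is a version of the Papangelou intensity \cite{GY}. It agrees with the one in \cite{DFL} whenever $\det J_\Lambda(\xi)>0$, which is always the case for the models of Section~\ref{sec:app}.

\begin{lemma}\label{lem:rank}
Suppose that $\int_A|f|^2d\nu\le b\|f\|_M^2$ for all $f\in\mathcal H_M$. For finite sets $\xi\subseteq\zeta$,
\[
0\le\int_A\big(M^\xi(x)-M^\zeta(x)\big)\,d\nu(x)\le b\,|\zeta\setminus\xi|.
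\]
In particular, $\int_\Lambda(c(\xi,x)-c(\zeta,x))\,d\nu(x)\le\lambda|\zeta\setminus\xi|$.
\end{lemma}
\begin{proof}
The integrand is $\sum_i|e_i(x)|^2$ for an orthonormal basis of $V_\xi\ominus V_\zeta$, and this space has dimension at most $|\zeta\setminus\xi|$. For $M=J_\Lambda$ and $A=\Lambda$, Mercer's theorem gives the assumption with $b=\|J_\Lambda\|$.
\end{proof}

The same rank one structure underlies the coupling of a DPP with its Palm distribution in \cite{MO}.

\section{Simulation}\label{sec:sim}
We recall the algorithm of \cite{KM,DFL}. The dominating process $(D_t)_{t\in\R}$ is the stationary spatial birth and death process with birth intensity $J_\Lambda(x,x)\,d\nu(x)$ and death rate $1$ per point. Each $D_t$ is a Poisson process with mean size $m$, and $|D_t|$ is an $M/M/\infty$ queue. Every birth carries an independent mark, uniform on $[0,1]$.

Start from $L_0=\emptyset$ and $U_0=D_0$. A point that dies in $D$ is removed from $L$ and $U$. A point $x$ born at time $t$ with mark $u$ is
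\[
\begin{array}{ll}
\text{added to }U&\text{if }\ uJ_\Lambda(x,x)\le c(L_{t-},x),\\[2pt]
\text{added to }L&\text{if }\ uJ_\Lambda(x,x)\le c(U_{t-},x).
\end{array}
\]
Thus $L_t\subseteq U_t\subseteq D_t$, and each point stays in one of the classes $L$, $U\setminus L$, $D\setminus U$ until it dies. By Lemma~\ref{lem:rank}, the total birth rates in these classes are
\begin{align}
L:&\quad \int_\Lambda c(U_t,x)\,d\nu(x),\label{eq:rateL}\\
U\setminus L:&\quad \int_\Lambda\big(c(L_t,x)-c(U_t,x)\big)\,d\nu(x)\le\lambda|U_t\setminus L_t|,\label{eq:rateG}\\
D\setminus U:&\quad \int_\Lambda\big(c(\emptyset,x)-c(L_t,x)\big)\,d\nu(x)\le\lambda|L_t|.\label{eq:rateZ}
\end{align}

\begin{definition}
The coalescence time is $\tau=\inf\{t\ge0:L_t=U_t\}$.
\end{definition}

The algorithm starts such a pair at time $-t$ and doubles $t$ until the two processes agree at time $0$. Their common value is an exact sample \cite{KM}. The update preserves the nesting of intervals $[L,U]$, so a successful start remains successful when moved earlier. By stationarity, the start at $-t$ succeeds with probability $\Pr(\tau\le t)$. The minimal successful horizon therefore has the law of $\tau$. Nesting also shows that a larger dominating intensity, such as a constant bound on $J_\Lambda(x,x)$, can only delay coalescence.

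\section{Running time}\label{sec:time}
We begin with bounds that use only $p$ and $m$. The lower bound $\log m$ is already in \cite{DFL}.

\begin{theorem}\label{thm:fast}
Under \textup{(H)}, $\log m\le\E[\tau]\le e^m-1$. If $p<1/2$, then
\[
\Pr(\tau>t)\le me^{-(1-\lambda)t},\qquad \E[\tau]\le\frac{1-p}{1-2p}\,(1+\log^+m).
\]
If $p=1/2$, then $\Pr(\tau>t)\le m/(1+t)$.
\end{theorem}
\begin{proof}
All points of $D_0$ must die before $\tau$. Hence $\Pr(\tau\le t)\le\exp(-me^{-t})$, which gives $\E[\tau]\ge\log m$. Coalescence has occurred once $D$ is empty. The queue $|D_t|$ goes from $1$ to $0$ in mean time $(e^m-1)/m$, and from $j$ to $j-1$ at least as fast. Since $\E|D_0|=m$, we get $\E[\tau]\le e^m-1$.

By \eqref{eq:rateG}, $|U_t\setminus L_t|$ can be coupled below a linear birth and death process with individual birth rate $\lambda$ and death rate $1$, started from $|D_0|$. For $\lambda<1$ this process has mean $me^{-(1-\lambda)t}$. This gives the tail bound, and integrating its minimum with $1$ gives the bound on the mean. For $\lambda=1$, the family of one individual is alive at time $t$ with probability $1/(1+t)$.
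\end{proof}

\begin{remark}
The bound $O(m\log m)$ in \cite{DFL} is obtained by applying to $|U_t\setminus L_t|$ a hitting time estimate for a queue with fixed arrival rate and large initial state. However, the arrival rate \eqref{eq:rateG} can grow in proportion to the state, and for $\lambda>1$ it can exceed the departure rate.
\end{remark}

We next give a condition under which the pair stays close to $(\emptyset,D_t)$.

\begin{definition}
Let $k>0$ and $0<\theta\le1$. A configuration $\zeta$ is $(k,\theta)$-saturated if $|\zeta|>2k$ and
\[
\int_\Lambda c(\xi,x)\,d\nu(x)\le\theta\qquad\text{for every }\xi\subseteq\zeta\text{ with }|\zeta\setminus\xi|\le k.
\]
\end{definition}

\begin{proposition}\label{prop:trap}
Assume \textup{(H)} with $\lambda\ge1$. Let $\gamma$ be the probability that $D_0$ is not $(k,\theta)$-saturated, and put $\Delta(t)=(1+(2m+1)t)\sqrt\gamma$. For all $t\ge0$,
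\begin{align}
\Pr(\tau\le t)&\le\Delta(t)+\big(2+(4+k)t\big)\,2^{-k/(4\lambda)},\label{eq:trap1}\\
\Pr\big((L_u,U_u)\ne(\emptyset,D_u)\text{ for some }u\le t\big)&\le\Delta(t)+\theta t.\label{eq:trap2}
\end{align}
\end{proposition}
\begin{proof}
Let $T_0$ be the first time at which $D$ is not saturated. If $T_0\le t$, then either $D_t$ is not saturated, or $D$ jumps from a nonsaturated state during $[0,t]$. The jump rate is $m+|D_u|$, whose second moment is $4m^2+m\le(2m+1)^2$. Stationarity and the Cauchy--Schwarz inequality give $\Pr(T_0\le t)\le\Delta(t)$.

Put $Y=|L|$ and $Z=|D\setminus U|$, so that $Y_0=Z_0=0$. Let $T$ be the minimum of $T_0$ and the first time at which $Y>k/(4\lambda)$ or $Z>k$. Before $T$ we have $Y+Z<2k<|D|$, so $\tau\ge T$. Also before $T$, the birth rate of $Y$ is at most $1$ by \eqref{eq:rateL}, and that of $Z$ is at most $k/4$ by \eqref{eq:rateZ}.

If a count $n$ increases at rate at most $b$ and decreases at rate $n$, the drift of $2^n$ is at most $2^n(b-n/2)\le b4^b$. Therefore
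\[
\E[2^{Y_{t\wedge T}}]\le1+4t,\qquad \E[2^{Z_{t\wedge T}}]\le1+\tfrac k4\,2^{k/2}t.
\]
Markov's inequality gives \eqref{eq:trap1}.

Until the first birth in $L$, we have $U=D$ by \eqref{eq:rateZ}. Before $T_0$, that birth occurs at rate at most $\theta$. This gives \eqref{eq:trap2}.
\end{proof}

\section{Application to stationary models}\label{sec:app}
From now on $\nu$ is Lebesgue measure and $\Lambda=R\Omega$, where $\Omega\subset\R^d$ is a fixed compact convex set with nonempty interior. The operator $K_\Lambda$ is the compression to $L^2(\Lambda)$ of an operator $K$ on $L^2(\R^d)$ of one of two types.

\begin{enumerate}
\item[(A)] \emph{Band-limited models.} Here
\[
K(x,y)=\int\varphi(\omega)e^{2\pi i\omega\cdot(x-y)}d\omega,
\]
where $0\le\varphi\le p<1$, $\int\varphi>0$, and $\varphi$ vanishes outside a compact set $S$. Let $PW_S$ be the space of $L^2$ functions with spectrum in $S$. Let $P=P_S$ be its reproducing kernel, so that $P_S(x,x)=|S|$.
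\item[(B)] \emph{The thinned Ginibre model.} Here $\R^2=\mathbb C$, $\Omega$ is the closed unit disc, and $K=pP$ with $0<p<1$ and
\[
P(z,z')=\pi^{-1}\exp\big(z\overline{z'}-|z|^2/2-|z'|^2/2\big).
\]
\end{enumerate}

In both cases $P$ is an orthogonal projection, and $J=K(I-K)^{-1}$ has a constant diagonal $H$. In case (A), $H=\int\varphi/(1-\varphi)$, and in case (B), $H=\lambda/\pi$. Constants below may depend on the model and on $\Omega$, but not on $R$. The comparison of $J_\Lambda$ with $J$ in the next lemma is known \cite{GY}.

\begin{lemma}\label{lem:compare}
In cases \textup{(A)} and \textup{(B)}, $K\preceq J_\Lambda\preceq J\preceq\lambda P$ as kernels on $\Lambda$. In particular $c(\xi,x)\le\lambda P^\xi(x)$ and $J_\Lambda(x,x)\le H$. Moreover $m=H|\Lambda|-o(R^d)$.
\end{lemma}
\begin{proof}
Write $J$ in blocks on $L^2(\Lambda)\oplus L^2(\Lambda^c)$. Since $I-K_\Lambda$ is the first diagonal block of $(I+J)^{-1}$, block inversion gives
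\[
J_\Lambda=J_{11}-J_{12}(I+J_{22})^{-1}J_{21}.
\]
So $J_\Lambda\le J_{11}$. The other two operator inequalities are immediate, and all three pass to the continuous kernels. Finally,
\[
0\le H|\Lambda|-m\le\Tr(J_{12}J_{21})=\int_\Lambda\int_{\Lambda^c}|J(x,y)|^2\,dy\,dx=o(R^d),
\]
because $|J(x,y)|^2$ is an integrable function of $x-y$.
\end{proof}

\subsection{Band-limited models}
We first show that $D_0$ leaves little room for band-limited functions vanishing on it. The proof starts from the fact that a Poisson process above the Landau density is a uniqueness set. We do not claim this fact as new, and include a proof for completeness.

\begin{lemma}\label{lem:poisson}
In case \textup{(A)}, let $S'$ be compact with $0<|S'|<H$, and let $\varepsilon>0$. There is $a>0$ such that, for large $R$,
\[
\Pr\Big(\int_\Lambda P_{S'}^{D_0}(x)\,dx>\varepsilon R^d\Big)\le e^{-aR^d}.
\]
\end{lemma}
\begin{proof}
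Take a unit Poisson process on $\R^d\times[0,H]$, and let $\Pi_t$ be the set of locations of the points with label less than $t$. We show that $V_{\Pi_H}=\{0\}$ almost surely, in the space $PW_{S'}$.

For $y\in\R^d$, project $P_{S'}(\cdot,y)$ onto $V_{\Pi_t}$ and normalize. Call the result $e_{y,t}$, with $e_{y,t}=0$ if the projection vanishes. If $(y,t)$ and $(y',t')$ are points of the process and $t<t'$, then $e_{y',t'}$ lies in $V_{\Pi_t}$ and vanishes at $y$. It is therefore orthogonal to $e_{y,t}$. Bessel's inequality gives $\sum_{(y,t)}|e_{y,t}(0)|^2\le|S'|$. By the Mecke formula and stationarity,
\[
|S'|\ge\int_0^H\E\int|e_{0,t}(-y)|^2\,dy\,dt=\int_0^H\Pr\big(P_{S'}^{\Pi_t}(0)>0\big)\,dt\ge H\Pr\big(P_{S'}^{\Pi_H}(0)>0\big).
\]
The event $\{V_{\Pi_H}\ne\{0\}\}$ is translation invariant, so its probability is $0$ or $1$. On this event, $P_{S'}^{\Pi_H}(x)>0$ for almost every $x$, by analyticity. If it had probability $1$, Fubini's theorem and stationarity would give $H\le|S'|$. So it has probability $0$.

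Projections onto decreasing subspaces converge strongly. Hence the bounded variables $P_{S'}^{\Pi_H\cap B(0,\ell)}(0)$ tend to $0$ as $\ell\to\infty$. We can thus fix $\ell$ so that every cube $Q$ of side $\ell$ satisfies
\[
\E\int_QP_{S'}^{\Pi_H\cap Q}(x)\,dx\le\frac{\varepsilon|Q|}{2|\Omega|}.
\]
Consider the cubes of a grid of mesh $\ell$ that lie in $\Lambda$. They cover $\Lambda$ up to volume $o(R^d)$. Put $G_Q=\int_QP_{S'}^{D_0\cap Q}(x)\,dx$. By monotonicity,
\[
\int_\Lambda P_{S'}^{D_0}(x)\,dx\le\sum_QG_Q+o(R^d).
\]
By Lemma~\ref{lem:compare}, we can realize $D_0$ as a subset of $\Pi_H\cap\Lambda$ that omits $o(R^d)$ points on average. Lemma~\ref{lem:rank} with $b=1$ then gives $\sum_Q\E[G_Q]\le\varepsilon R^d/2+o(R^d)$. The $G_Q$ are independent and lie in $[0,|S'|\ell^d]$, so Hoeffding's inequality concludes the proof.
\end{proof}

The next lemma is deterministic. It turns smallness on average, for a slightly larger spectrum, into exponential smallness at every point of the window.

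\begin{lemma}\label{lem:key}
Let $S$ be compact, $\delta>0$ and $S'=S+\overline B(0,\delta)$. There are $\varepsilon,\eta,C>0$ such that, for large $R$ and every finite $\xi\subset\R^d$,
\[
\int_\Lambda P_{S'}^\xi(x)\,dx\le\varepsilon R^d\quad\Longrightarrow\quad\sup_{x\in\Lambda}P_S^\xi(x)\le CR^{2d}e^{-\eta R}.
\]
\end{lemma}
\begin{proof}
After a translation and a rescaling of $R$, we may assume that $B(0,2r)\subseteq\Omega\subseteq\overline B(0,1)$ for some $r>0$, and that $R\ge1$. Put $\sigma=4\pi\max_{\omega\in S'}|\omega|$. Choose $\eta\in(0,1)$, then $\beta\in(0,\delta]$, then $\varepsilon$, so that
\begin{equation}\label{eq:const}
\frac{\delta r}{2\pi}\log\frac1\eta=\sigma+2,\qquad\beta\log\frac8{r\eta}\le\frac\eta2,\qquad\varepsilon=\frac{\beta^d}{2\,d!}.
\end{equation}
Let $N=\lfloor\beta R\rfloor$. Fix $f\in PW_S$ with $\|f\|_2=1$ and $f|_\xi=0$. We bound $|f|$ on $\Lambda$.

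\emph{Step 1: multipliers.} Let $h(x)=\operatorname{dist}(x,\Lambda^c)$, which is concave on $\Lambda$. Define
\[
w(x)=\frac1{|\Lambda|}\int_\Lambda\cosh^2\Big(\delta\sqrt{h(y)^2-|x-y|^2}\Big)\,dy,\qquad s(x)=\frac{\sin(|x|/R)}{|x|/R}.
\]
Both extend to entire functions on $\mathbb C^d$. For $b\ge0$ and $z\in\mathbb C^d$ we have $|\operatorname{Re}\sqrt{b^2-z\cdot z}|\le b+|\operatorname{Im}z|$. Since $s(z)=\int_0^1\cosh(u\sqrt{-z\cdot z}/R)\,du$, it follows that
\[
|w(z)|\le e^{2\delta(R+|\operatorname{Im}z|)},\qquad|s(z)|\le e^{|\operatorname{Im}z|/R}.
\]
By the Paley--Wiener--Schwartz theorem, $w$ and $s$ have their spectra in the balls of radii $\delta/\pi$ and $1/(2\pi R)$.

On $\R^d$ the integrand defining $w$ is nonnegative. If $x\notin\Lambda$, the square root is imaginary for every $y$, so the integrand is a squared cosine. If $h(x)\ge2$ and $|y-x|\le1$, the square root is at least $h(x)-2$. Thus
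\begin{equation}\label{eq:w}
0\le w\le1\ \text{ on }\Lambda^c,\qquad w(x)\ge\tfrac14R^{-d}e^{2\delta(h(x)-2)}\ \text{ if }h(x)\ge2.
\end{equation}

For a polynomial $q$ of degree at most $N$, let $\|q\|_*$ be the maximum of $|q|$ on $\overline B(0,rR)$. Chebyshev's inequality on lines through $0$ gives $|q(x)|\le(2|x|/(rR))^N\|q\|_*$ for real $x$ with $|x|\ge rR$. Since $|s(x)|\le\min(1,R/|x|)$,
\begin{equation}\label{eq:q}
|s^Nq|\le(2/r)^N\|q\|_*\quad\text{on }\R^d.
\end{equation}
The spectrum of $s^Nq$ lies in the ball of radius $N/(2\pi R)\le\delta/(2\pi)$. Consequently
\[
F_q=f\,w\,s^Nq
\]
belongs to $PW_{S'}$ and vanishes on $\xi$.

\emph{Step 2: a dimension count.} The map $q\mapsto F_q$ is injective, because $f$, $w$ and $s$ are nonzero entire functions. Its image has dimension
\[
n=\binom{N+d}{d}\ge\frac{(\beta R)^d}{d!}=2\varepsilon R^d.
\]
An orthonormal basis $F_1,\dots,F_n$ of the image satisfies
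\[
\sum_{i=1}^n\int_\Lambda|F_i|^2\le\int_\Lambda P_{S'}^\xi(x)\,dx\le\frac n2.
\]
So some nonzero $F_q$ has at least half of its squared norm on $\Lambda^c$. Normalize this $q$ so that $\|q\|_*=|q(x_1)|=1$, with $|x_1|\le rR$. By \eqref{eq:w} and \eqref{eq:q}, $\|F_q\|_2\le\sqrt2\,(2/r)^N$. Hence $|F_q|\le\sqrt{2|S'|}\,(2/r)^N$ on $\R^d$.

Now let $G=(r/2)^Nf\,s^Nq\in PW_{S'}$. Where $h\ge2$, we divide the last bound by $w$ and use \eqref{eq:w}. Elsewhere we use $|G|\le|f|\le\sqrt{|S'|}$. With $C_1=4e^{4\delta}\sqrt{2|S'|}$, we obtain
\begin{equation}\label{eq:G}
|G(x)|\le C_1R^de^{-2\delta h(x)},\qquad x\in\R^d.
\end{equation}

\emph{Step 3: reaching the boundary.} Fix $x_0\in\Lambda$ with $f(x_0)\ne0$. For $t\in\mathbb C$ put $x(t)=x_0+t(x_1-x_0)$. The function $g(t)=G(x(t))$ is bounded on $\R$. It has exponential type at most $\sigma R$, since $|x_1-x_0|\le2R$. For such functions and nonreal $t$, one has the classical inequality \cite[Chapter III]{Koosis}
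\[
\log|g(t)|\le\sigma R\,|\operatorname{Im}t|+\frac1\pi\int_\R\frac{|\operatorname{Im}t|}{|v-t|^2}\log|g(v)|\,dv.
\]
Since $h(x_1)\ge rR$, concavity gives $h(x(v))\ge rRv$ for $0\le v\le1$. If $|t|=\eta$ and $v\ge\eta$, then $|v-t|^2\le4v^2$. So \eqref{eq:G} and \eqref{eq:const} give, for $|t|=\eta$,
\begin{align*}
\log|g(t)|&\le\log(C_1R^d)+R\,|\operatorname{Im}t|\Big(\sigma-\frac{\delta r}{2\pi}\int_\eta^1\frac{dv}v\Big)\\
&=\log(C_1R^d)-2R\,|\operatorname{Im}t|.
\end{align*}
Write $\mathcal M[\psi]$ for the mean of $\log|\psi(x(t))|$ over the circle $|t|=\eta$. The mean of $|\operatorname{Im}t|$ is $2\eta/\pi$, so
\begin{equation}\label{eq:mean}
\mathcal M[G]\le\log(C_1R^d)-\eta R.
\end{equation}

\emph{Step 4: removing the multipliers.} By subharmonicity, $\mathcal M[f]\ge\log|f(x_0)|$ and $\mathcal M[s]\ge\log s(x_0)\ge-\log2$. Factor $q(x(t))=q_0\prod_j(t-t_j)$, with at most $N$ factors. We have $|q(x(1))|=1$ and $|1-t_j|\le(2/\eta)\max(\eta,|t_j|)$. Therefore
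\[
\mathcal M[q]=\log|q_0|+\sum_j\log\max(\eta,|t_j|)\ge-N\log(2/\eta).
\]
Inserting these three bounds into \eqref{eq:mean} and using \eqref{eq:const}, we find
\[
\log|f(x_0)|\le\log(C_1R^d)-\eta R+N\log\frac8{r\eta}\le\log(C_1R^d)-\frac{\eta R}2.
\]
Taking the supremum over $f$ and $x_0$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:band}
In case \textup{(A)}, in any dimension, suppose that
\[
\int\frac{\varphi(\omega)}{1-\varphi(\omega)}\,d\omega>|S|.
\]
There is $a>0$ such that, for large $R$,
\begin{gather}
\Pr\big(\tau\le e^{aR^d}\big)\le e^{-aR^d},\label{eq:slow}\\
\Pr\big(L_t=\emptyset\text{ and }U_t=D_t\text{ for all }t\le e^{aR}\big)\ge1-e^{-aR}.\label{eq:frozen}
\end{gather}
\end{theorem}
\begin{proof}
We have $|S|<H\le\lambda|S|$, so $\lambda>1$. As $S$ is compact, we can choose $\delta>0$ such that $S'=S+\overline B(0,\delta)$ has measure less than $H$. Take $\varepsilon$ and $\eta$ from Lemma~\ref{lem:key}, and put
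\[
k=\min\big(\varepsilon/2,\ H|\Omega|/4\big)R^d.
\]
By Lemmas~\ref{lem:compare} and~\ref{lem:poisson} and the Poisson tail bound, there is $a'>0$ such that, with probability at least $1-e^{-a'R^d}$,
\[
|D_0|>2k\qquad\text{and}\qquad\int_\Lambda P_{S'}^{D_0}(x)\,dx\le\varepsilon R^d/2.
\]
On this event, let $\xi\subseteq D_0$ omit at most $k$ points. Lemma~\ref{lem:rank} gives $\int_\Lambda P_{S'}^\xi\le\varepsilon R^d$. By Lemmas~\ref{lem:compare} and~\ref{lem:key}, for large $R$,
\[
\int_\Lambda c(\xi,x)\,dx\le\lambda|\Lambda|\,CR^{2d}e^{-\eta R}\le e^{-\eta R/2}.
\]
So $D_0$ is $(k,e^{-\eta R/2})$-saturated. Since $m=O(R^d)$, Proposition~\ref{prop:trap} gives both claims when $a$ is small enough.
\end{proof}

\begin{remark}
If $\varphi>0$ almost everywhere on $S$, then $H=|S|$ is the exact threshold for the freezing described in \eqref{eq:frozen}. Indeed, let $H<|S|$, and choose $b>0$ such that $T=\{\varphi\ge b\}$ has $|T|>H$. Then $J_\Lambda\succeq K\succeq bP_T$. By Lemma~\ref{lem:rank}, the rate \eqref{eq:rateL} is at least $b(|T||\Lambda|-|D_t|)$. Hence
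\[
\E|L_t|\ge b\,(|T|-H)(1-e^{-t})\,|\Lambda|.
\]
\end{remark}

\subsection{The Ginibre model}
Here Jensen's formula replaces Lemma~\ref{lem:key}, as it does in the completeness problem of \cite{CLP}.

\begin{theorem}\label{thm:gin}
In case \textup{(B)} with $p>1/2$, the bounds \eqref{eq:slow} and \eqref{eq:frozen} hold with $d=2$, for some $a>0$ and all large $R$.
\end{theorem}
\begin{proof}
We have $\lambda>1$, so $\kappa=(\lambda\log\lambda-\lambda+1)/2$ is positive. The Green function of the disc of radius $\sqrt\lambda$ is
\[
g(u,v)=\log\left|\frac{\lambda-u\bar v}{\sqrt\lambda\,(u-v)}\right|.
\]
For $|u|\le1$ it satisfies
\[
I(u):=\frac\lambda\pi\int_{|v|\le1}g(u,v)\,dv=\frac\lambda2\big(\log\lambda+1-|u|^2\big).
\]
Choose $A$ so large that replacing $g$ by $g_A=\min(g,A)$ lowers $I(u)$ by at most $\kappa/8$, for all $|u|\le1$. On $\Omega^2$ the function $g_A$ is nonnegative and uniformly continuous. By Lemma~\ref{lem:compare}, the mean of $R^{-2}\sum_{y\in D_0}g_A(u,y/R)$ is at least $I(u)-\kappa/8-o(1)$, uniformly in $u$.

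Apply Chernoff bounds to $|D_0|$, and to these sums at the points $u$ of a fixed, sufficiently fine net of $\Omega$. With probability at least $1-e^{-a'R^2}$, we have $\lambda R^2/2<|D_0|\le2\lambda R^2$ and
\[
R^{-2}\sum_{y\in D_0}g_A(u,y/R)\ge I(u)-\kappa/4\qquad\text{for all }|u|\le1.
\]
Put $k=\min(\kappa/(4A),\lambda/4)R^2$. If $\xi\subseteq D_0$ omits at most $k$ points, the same bound holds for $\xi$ with $\kappa/2$ in place of $\kappa/4$.

A unit vector of $\mathcal H_P$ has the form $f(z)e^{-|z|^2/2}$, with $f$ entire and $|f(z)|\le e^{|z|^2/2}$. Suppose that $f$ vanishes on $\xi$. The Poisson--Jensen formula in the disc of radius $\sqrt\lambda R$ gives, for $z=Ru$ with $|u|\le1$,
\begin{align*}
\log|f(z)|-\frac{|z|^2}2&\le R^2\Big(\frac\lambda2-\frac{|u|^2}2-I(u)+\frac\kappa2\Big)\\
&=R^2\Big(\frac{\lambda-1}2|u|^2-\frac\lambda2\log\lambda+\frac\kappa2\Big)\le-\frac{\kappa R^2}2.
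\end{align*}
So $c(\xi,z)\le\lambda e^{-\kappa R^2}$ on $\Lambda$, and $D_0$ is $(k,e^{-\kappa R^2/2})$-saturated for large $R$. Proposition~\ref{prop:trap} concludes the proof.
\end{proof}

\subsection{The threshold}
The choice $\varphi=p\mathbf 1_S$ gives the DPP with kernel $P_S$, thinned independently with retention probability $p$. This is the thinned sine process when $S$ is an interval, and a Bessel-type model of \cite{BL} when $S$ is a ball.

\begin{corollary}\label{cor:threshold}
Let $0<p<1$. Consider either case \textup{(A)} with $\varphi=p\mathbf 1_S$, where $S$ is compact and $|S|>0$, or case \textup{(B)}. As $R\to\infty$:
\begin{enumerate}
\item if $p<1/2$, then $\E[\tau]=\Theta(\log|\Lambda|)$;
\item if $p=1/2$, then $\tau/|\Lambda|$ is bounded in probability;
\item if $p>1/2$, then $\E[\tau]=e^{\Theta(|\Lambda|)}$, and $\tau=e^{\Theta(|\Lambda|)}$ with probability tending to $1$.
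\end{enumerate}
In particular, the coalescence time is not $O(m\log m)$ when $p>1/2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:compare}, $m\sim H|\Lambda|$. Theorem~\ref{thm:fast} gives (1), (2) and, with Markov's inequality, the upper bounds in (3). For $\varphi=p\mathbf 1_S$ we have $H=\lambda|S|$, which exceeds $|S|$ exactly when $p>1/2$. The lower bounds in (3) now follow from Theorems~\ref{thm:band} and~\ref{thm:gin}.
\end{proof}

We finally return to the planar Gaussian, Mat\'ern and Cauchy models of \cite{DFL}. With intensity $\rho$ and range parameter $\alpha$, each has $\|K\|=(\alpha/\alpha_{\max})^2$. Theorem~\ref{thm:fast} therefore gives a logarithmic coalescence time for $\alpha<\alpha_{\max}/\sqrt2$. All the experiments of \cite{DFL} have $\|K\|\approx1/4$, which explains the short times seen there. For their Gaussian example on the unit square, with $\rho=50$ and $\alpha=0.04$, we have $50\le m\le57.6$. Theorem~\ref{thm:fast} gives $3.9\le\E[\tau]\le7.7$, whereas $H\log H\approx233$.

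These three models are not band-limited, and our results do not decide whether they become slow as $\alpha$ approaches $\alpha_{\max}$. The exact order of $\tau$ at $p=1/2$ in Corollary~\ref{cor:threshold} also remains open.

\begin{thebibliography}{99}

\bibitem{BG}
R.~F. Bass and K.~Gr\"ochenig, \emph{Random sampling of bandlimited functions}, Israel J. Math. \textbf{177} (2010), 1--28.

\bibitem{BL}
C.~A.~N. Biscio and F.~Lavancier, \emph{Quantifying repulsiveness of determinantal point processes}, Bernoulli \textbf{22} (2016), 2001--2028.

\bibitem{CLP}
G.~Chistyakov, Yu.~Lyubarskii and L.~Pastur, \emph{On completeness of random exponentials in the Bargmann--Fock space}, J. Math. Phys. \textbf{42} (2001), 3754--3768.

\bibitem{DFL}
L.~Decreusefond, I.~Flint and K.~C. Low, \emph{Perfect simulation of determinantal point processes}, arXiv:1311.1027 (2013).

\bibitem{GY}
H.-O. Georgii and H.~J. Yoo, \emph{Conditional intensity and Gibbsianness of determinantal point processes}, J. Stat. Phys. \textbf{118} (2005), 55--84.

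\bibitem{Ghosh}
S.~Ghosh, \emph{Determinantal processes and completeness of random exponentials: the critical case}, Probab. Theory Related Fields \textbf{163} (2015), 643--665.

\bibitem{HKPV}
J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{Huber}
M.~Huber, \emph{Spatial birth--death swap chains}, Bernoulli \textbf{18} (2012), 1031--1041.

\bibitem{HMRX}
M.~L. Huber, E.~McCall, D.~Rozenfeld and J.~Xu, \emph{Bounds on the artificial phase transition for perfect simulation of repulsive point processes}, arXiv:1010.3055 (2010).

\bibitem{KM}
W.~S. Kendall and J.~M{\o}ller, \emph{Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes}, Adv. Appl. Probab. \textbf{32} (2000), 844--865.

\bibitem{Koosis}
P.~Koosis, \emph{The logarithmic integral I}, Cambridge University Press, 1988.

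\bibitem{Landau}
H.~J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. \textbf{117} (1967), 37--52.

\bibitem{LR}
F.~Lavancier and E.~Rubak, \emph{On simulation of continuous determinantal point processes}, Stat. Comput. \textbf{33} (2023), article 120.

\bibitem{MO}
J.~M{\o}ller and E.~O'Reilly, \emph{Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness}, arXiv:1806.07347 (2018).

\bibitem{PW}
J.~G. Propp and D.~B. Wilson, \emph{Exact sampling with coupled Markov chains and applications to statistical mechanics}, Random Structures Algorithms \textbf{9} (1996), 223--252.

\bibitem{SU}
K.~Seip and A.~M. Ulanovskii, \emph{Random exponential frames}, J. London Math. Soc. \textbf{53} (1996), 560--568.

\end{thebibliography}
\end{document}
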